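# Sequential attractors with chaotic dwell times in excitatory–inhibitory threshold–linear networks

Claude

*Autonomous unpublished manuscript*

Neural populations often pass through a sequence of states in a reproducible order but with irregular timing. Zang and Curto observed this behavior numerically in excitatory–inhibitory threshold-linear networks (E-I TLNs) under constant input. We prove that it occurs on attractors of these networks, and we find the law of the dwell times. Our results hold when the inhibition weight $c$ is large, the excitation weight satisfies $4/3\le a/c\le 7/5$, and the inhibitory timescale is $\tau_I=1/(c-1+2b)$ with $b\ge1$ fixed. In this regime, every induced cycle of length at least three that supports a fixed point, in any directed graph, carries an attractor that visits its nodes in cyclic order forever. For most initial conditions in an explicit trapping region, and over $o(c^{1/6})$ visits, the dwell times are exponentially sensitive and approximate an explicit Markov chain whose fluctuations do not shrink as $c\to\infty$. For a set of $c$ of positive measure, the region also contains a thin strange attractor with an SRB measure. Chaotic switching in a graph-determined order therefore needs neither strong inhibition nor unstable singleton fixed points.

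**Contents.** 1 Introduction · 2 Preliminaries · 3 Results · 4 Discussion · References · 5 Appendix

## 1 Introduction

In the gustatory cortex, a stimulus evokes a sequence of population states whose order is reliable from trial to trial and whose transition times are not [1]. A dynamical explanation has to produce both features. Two classical candidates are heteroclinic channels [2] and chaotic itinerancy [3].

The order is the better understood feature. Directed graphs can be realized as heteroclinic or excitable networks, including in recurrent neural networks [4, 5], and neural approximations of heteroclinic cycles have sequential periodic orbits [6]. Irregular timing in such models is usually supplied by noise [7]. Morrison and Young obtained it deterministically, by designing perturbations of heteroclinic networks [8].

Graph-based threshold-linear networks leave little room for design, since a graph and a few scalars determine the equations [9, 10]. Their fixed points obey graph rules, and simulations suggest that certain minimal fixed point supports, the core motifs, predict their attractors [11]. Periodic solutions have been established for some competitive networks [12]. Recently, Zang and Curto [13] found *sequential chaotic oscillations* (SCOs) in E-I TLNs. On an $n$-cycle, their simulations show an attractor with $n$ wings, each an E-I oscillation of one node. The wings are visited in the order of the cycle, for unpredictable lengths of time. Their theorems concern fixed points and linear stability, and they associate SCOs with strong inhibition and unstable singletons. This leaves open whether such switching provably occurs on an attractor, what law the dwell times follow, and whether those two conditions are needed for it.

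We answer these questions in a regime of large weights and fast inhibition, specified in (2) below. Theorem 1 is a graph rule for attractors: each induced cycle that supports a fixed point has a trapping region in which the order of visits is fixed for all time. Theorem 2 shows that, for most initial conditions there and a number of visits that grows with $c$, the dwell times follow an explicit random recursion. Theorem 3 gives chaos for infinite time, on thin attractors, for positive-measure sets of parameters and initial conditions.

The mechanism differs from the one conjectured in [13]. Our regime has moderate inhibition, and each visit is a damped E-I oscillation with many periods, so a single visit is not itself chaotic. The phase at which this oscillation is interrupted sets the length of a short pause, and the pause sets the length of the next visit. Because the oscillation is fast, a small change in one phase produces a large change in the next.

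Section 2 fixes the model and the regime. Section 3 states the results and proves Theorems 1 and 2 from a formula for the return map. Section 4 discusses their scope. The Appendix proves the supporting statements and Theorem 3.

## 2 Preliminaries

**E-I TLN dynamics.** Let $G$ be a directed graph without self-loops. The graph-based E-I TLN of [10, 13] is

$$
\dot x_i=-x_i+[y_i]_+,\qquad y_i=cx_i+a\sum_{j\to i}x_j-x_I+\theta,\qquad \tau\dot x_I=-x_I+\Big[c\sum_jx_j\Big]_+ , \tag{1}
$$

where $\tau=\tau_I$ and $a,c,\theta>0$. Rescaling $x$, we set $\theta=1$. The nonnegative orthant is forward invariant, and there the last threshold can be dropped. Node $i$ is *active* if $y_i>0$ and *silent* otherwise. The chamber $R_\sigma$ is the set of states whose active excitatory nodes are those of $\sigma$.

**The parameter regime.** Throughout, we fix $\eta$ and $b$ and take $c$ large, with

$$
a=(1+\eta)c,\qquad \frac1\tau=c-1+2b,\qquad \frac13\le\eta\le\frac25,\qquad b\ge1. \tag{2}
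$$

We write $\alpha=1+\eta$ and $\varepsilon=(c-(b-1)^2)^{-1/2}$. Then $1/\tau=\varepsilon^{-2}+b^2$, and $1/c$, $\tau$ and $c\tau=1+O(\varepsilon^2)$ are smooth functions of $\varepsilon$ at $0$. Constants $C$ may depend on $\eta$, $b$ and the cycle length $n$, but not on $c$.

Since $1<c<a+1$, this is the moderate inhibition regime of [13]. The singleton stability condition $c<1+1/\tau$ also holds. By Rules 3 and 4 of [13], an induced cycle $\sigma$ of length $n\ge3$ is the excitatory support of a fixed point in regime (2) exactly when every node outside $\sigma$ receives at most one edge from $\sigma$.

**Input coordinates.** Put $V=x_I+\dot x_I-1$, an affine function of the state. Applying $d/dt+1$ to the definition of $y_i$ and to the inhibitory equation gives

$$
\dot y_i=-y_i+c[y_i]_++a\sum_{j\to i}[y_j]_+-V,\qquad \tau\dot V=-V-1+c\sum_j[y_j]_+ . \tag{3}
$$

In these coordinates a silent node has no effect on any other variable.

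**A phase function.** For $0\le E<1$ and $\psi\in\mathbb T=\mathbb R/2\pi\mathbb Z$, define

$$
Y(E,\psi)=1-E\cos\varphi,\qquad\text{where}\quad \varphi-E\sin\varphi=\psi . \tag{4}
$$

The second relation is Kepler's equation, which has a unique smooth solution $\varphi$. Differentiation gives

$$
\partial_\psi Y=\frac{E\sin\varphi}{Y},\qquad |\partial_EY|=\frac{|E-\cos\varphi|}{1-E\cos\varphi}\le1 . \tag{5}
$$

## 3 Results

### 3.1 One visit on the $n$-cycle

Let $G$ be the $n$-cycle, $n\ge3$, with indices modulo $n$. When an active node recruits its successor, the two interact for a time of order $1/c$. In the time $s=ct$, with $v=V/c$, the limit of (3) is

$$
y_1'=[y_1]_+-v,\qquad y_2'=[y_2]_++\alpha[y_1]_+-v,\qquad v'=-v+[y_1]_++[y_2]_+ . \tag{6}
$$

**Lemma 3.1** (The switch). *For the solution of (6) starting at $(y_1,y_2,v)=(1,0,1)$, there are times $0<s_1<s_2$ such that*

- *$y_1>0$ on $[0,s_1)$ and $y_1<0$ on $(s_1,s_2]$;*
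- *$y_2>0$ on $(0,s_2)$ and $y_2(s_2)=0$;*
- *the threshold crossings at $0$, $s_1$ and $s_2$ are transversal.*

*The constants $\beta=v(s_2)$ and $\beta_1=-y_1(s_2)$ are positive, and $1+2\beta<1/\eta$.*

Thus the recruited node switches its predecessor off, and the resulting inhibition then silences both.

The distances of the waiting nodes from threshold will be updated by the matrix $M$ on $\mathbb R^{n-2}$ given by

$$
(Mq)_j=q_{j+1}+q_1/\eta,\qquad q_{n-1}:=0 .
$$

It is nonnegative and primitive. Its Perron eigenvalue $\rho$ and eigenvector $h$ satisfy

$$
\sum_{k=1}^{n-2}\rho^{-k}=\eta,\qquad h_j=\frac1\eta\sum_{k=1}^{n-1-j}\rho^{-k}. \tag{7}
$$

In particular $h_1=1$ and $\rho\ge1/\eta>1+2\beta$. Let $H$ be the $M$-invariant complement of $h$, and let $\Lambda=\rho^{-1}M|_H$. We give $H$ a Euclidean norm with $\|\Lambda\|<1$. For $n=3$, $H=\{0\}$.

**Definition 3.1** (Onset sections). The section $Z_i$ consists of the states

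$$
y_i=0,\qquad y_{i+j}=-cq_j\ \ (1\le j\le n-2),\qquad y_{i-1}=-p,\qquad V=-w,\qquad q=\frac\eta u(h+\xi),
$$

where $z=(u,\xi,p,w)$ ranges over

$$
Z=[u_-,u_+]\times\{\xi\in H:|\xi|\le\delta\}\times[p_-,p_+]\times[\tfrac12,\tfrac32].
$$

On $Z$ we define

$$
T=\log(1+q_1/\eta)=\log\big(1+(1+\xi_1)/u\big).
$$

The constants are independent of $c$ and are chosen in the following order. First, $\delta$ is small enough that $|\xi_j|\le h_j/2$ and that Lemma 3.2 below holds. Next, $u_-=1/(4\rho)$, and $u_+$ satisfies $(u_++\frac32)(1+2\beta)<\rho u_+$. Then $E_+=\max_Ze^{-bT}<1$. Finally, $[p_-,p_+]\subset(0,\infty)$ contains $\beta_1Y/(1+\beta Y)$ in its interior for all $Y\in[1-E_+,2]$.

**Lemma 3.2** (Positivity). *For small $\delta$ and large $c$, the map $x\mapsto(y,V)$ is invertible. On each $Z_i$ we have $x_I>0$ and $x_j\ge1/C$ for every excitatory node $j$.*

Call a function of $(z,\varepsilon)$ *regular* if it has the form $f(z,T(z)/\varepsilon,\varepsilon)$, where $f$ is $C^\infty$ on $Z\times\mathbb T\times[0,\varepsilon_0]$. We write $\mathcal O(\varepsilon^k)$ for $\varepsilon^k$ times a regular function. All rapid dependence on $z$ then passes through the single phase $\psi=T/\varepsilon$.

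**Proposition 3.3** (Return map). *For large $c$, the trajectory starting at $z\in Z_i$ crosses the chambers*

$$
R_{\{i\}}\to R_{\{i,i+1\}}\to R_{\{i+1\}}\to R_\emptyset \tag{8}
$$

*transversally, and arrives at an interior point $F(z)=(u',\xi',p',w')$ of $Z_{i+1}$. The two middle chambers take time $\mathcal O(\varepsilon^2)$. With $Y=Y(e^{-bT},T/\varepsilon)$, the time $D$ for which node $i$ is active and the time $S$ spent in $R_\emptyset$ are*

$$
D=T+\mathcal O(\varepsilon),\qquad S=\log(1+\beta Y)+\mathcal O(\varepsilon).
$$

*The map $F:Z\to\operatorname{int}Z$ is a smooth embedding, and*

$$
\begin{aligned}
u'&=\rho^{-1}(1+u+\xi_1)(1+\beta Y)+\mathcal O(\varepsilon), &\qquad \xi'&=\Lambda\xi+\mathcal O(\varepsilon^2),\\
p'&=\beta_1Y/(1+\beta Y)+\mathcal O(\varepsilon), & w'&=1+\mathcal O(\varepsilon).
\end{aligned}\tag{9}
$$

We call the active period that begins on $Z_i$ a *visit* to node $i$, and $D$ its *dwell time*. Until the switch, $y_i$ performs a damped E-I oscillation of period $2\pi\varepsilon$. A visit therefore contains on the order of $\sqrt c$ oscillations.

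### 3.2 A graph rule for sequential attractors

**Theorem 1** (Cycles that support fixed points carry attractors). *Assume (2), with $c\ge c_0(n,\eta,b)$. Let $G$ be any directed graph, and let $G|_\sigma$ be an induced $n$-cycle, $n\ge3$, such that each node outside $\sigma$ receives at most one edge from $\sigma$. Then there is a nonempty, bounded, forward invariant set $\mathcal U$, open in the nonnegative orthant, such that:*

1. *Nodes outside $\sigma$ are silent throughout $\mathcal U$.*
2. *Every trajectory in $\mathcal U$ visits the nodes of $\sigma$ in cyclic order forever, following (8), with dwell times in $[1/C,C]$.*
3. *Successive onsets are related by the map $F$, and $\mathcal U$ is attracted to a compact invariant subset.*

*Proof.* Suppose first that $G$ is the cycle. Let $\mathcal U$ be the set of points reached at positive times from $\bigcup_i\operatorname{int}Z_i$. It is open by transversality, and it lies in the positive orthant by Lemma 3.2. Proposition 3.3 gives the claims. The attracting set is the union of the trajectories through the copies of $\bigcap_kF^k(Z)$. Along all trajectories in $\mathcal U$ we have $y_j\le C$, by Section 5.2. We also have $x_j\ge1/C$, because $\dot x_j\ge-x_j$ and the return times are bounded.

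For general $G$, use $(y_\sigma,V)$ and the rates $x_k$, $k\notin\sigma$, as coordinates. Put $x_{\rm out}=\sum_{k\notin\sigma}x_k$. While the outside nodes are silent, $x_{\rm out}$ decays like $e^{-t}$, and by (3) the variables $(y_\sigma,V)$ obey exactly the equations of the isolated cycle. The uniformly invertible linear system in the proof of Lemma 3.2 shows that $x_\sigma$ differs from its value in the isolated cycle by $O(x_{\rm out})$. Hence $x_j\ge1/C$ persists for $j\in\sigma$ if $x_{\rm out}<\delta_1$, with $\delta_1$ small and independent of $c$.

Given $k\notin\sigma$, choose $j\in\sigma$ such that no node of $\sigma$ other than $j-1$ sends an edge to $k$. Then

$$
y_k\le y_j-cx_j+(c+a)x_{\rm out}<0
$$

for small $\delta_1$ and large $c$. So no outside node ever becomes active. The product of the previous set with $\{x_{\rm out}<\delta_1\}$ has the required properties. ∎

### 3.3 The law of the dwell times

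Let $(\Psi_k)_{k\in\mathbb Z}$ be independent and uniform on $\mathbb T$. Replacing the phase in (9) by $\Psi_k$ and setting $\xi=0$ suggests the recursion

$$
e^{\Delta_{k+1}}=1+\frac{\rho\,(1-e^{-\Delta_k})}{1+\beta\,Y(e^{-b\Delta_k},\Psi_k)} , \tag{10}
$$

which does not involve $c$. In the variable $U_k=1/(e^{\Delta_k}-1)$ it reads $U_{k+1}=\Phi(U_k,\Psi_k)$, where

$$
\Phi(u,\psi)=\rho^{-1}(1+u)\big(1+\beta Y(E(u),\psi)\big),\qquad E(u)=\Big(\frac u{1+u}\Big)^b .
$$

Write $r=u/(1+u)$. Since $b\ge1$, we have $(1+u)E'(u)=br^{b-1}(1-r)\le1-E$. By (5),

$$
|\partial_u\Phi|\le\frac{1+\beta(1+E)+\beta(1-E)}{\rho}=\frac{1+2\beta}\rho<1 . \tag{11}
$$

The maps $\Phi(\cdot,\psi)$ are thus uniform contractions of $[u_-,u_+]$. Iterating them from the remote past defines a unique stationary Markov chain $(\Delta_k)$.

This chain is nondegenerate. By (5), $\partial_\psi\Phi$ vanishes at only two phases. Hence the conditional law of $\Delta_{k+1}$, given all earlier values, has a density. By compactness, its variance is bounded below by a positive constant.

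From now on we use the coordinates $z=(T,\zeta)$ on $Z$, where $\zeta=(\xi,p,w)$.

**Theorem 2** (Dwell times). *In the setting of Theorem 1, let the initial onset $z_0$ have a fixed Lipschitz probability density on $Z$. Let $z_k=F^k(z_0)=(T_k,\zeta_k)$, and let $D_k$ be the corresponding dwell times. There are constants $C$ and $\lambda<1$, independent of $c$, with the following property. For every $N\ge1$, the trajectory can be coupled with the stationary chain (10) so that, with probability at least $1-CNc^{-1/6}$,*

$$
|D_k-\Delta_k|\le C\big(c^{-1/4}+\lambda^k\big)\qquad\text{and}\qquad\Big|\frac{\partial T_k}{\partial T_0}\Big|\ge c^{k/4}\qquad\text{for all }0\le k\le N .
$$

*Moreover, $F$ has topological entropy at least $\frac12\log c-C$.*

The only randomness in the network is in its initial condition. The proof uses Dolgopyat's method of standard pairs, in the finite-time form applied to the standard map by Blumenthal, De Simoi and Zhang [14].

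A *cell* is an interval $[2\pi\varepsilon m,2\pi\varepsilon(m+1))$ with $m\in\mathbb Z$. A *standard curve* is a graph $\zeta=\zeta(T)$ in $Z$ over one cell, with

$$
|d\zeta/dT|\le\varepsilon^{-1/2},\qquad |d^2\zeta/dT^2|\le\varepsilon^{-3/2}.
$$

It has diameter $O(\varepsilon^{1/2})$ and contains exactly one point with each phase. A random point on it is *uniform* if its phase is uniform.

**Lemma 3.4** (Images of standard curves). *For large $c$, each standard curve $\Gamma$ contains disjoint arcs whose images under $F$ are standard curves, called the children of $\Gamma$, such that:*

1. *The arcs cover all but a fraction $C\varepsilon^{1/3}$ of the phases.*
2. *On each arc, $|dT'/dT|\ge c^{1/4}$, and $\log|dT'/dT|$ varies by at most $C\varepsilon^{1/3}$.*
3. *The children lie over at least $1/(C\varepsilon)$ distinct cells.*

*Proof of Theorem 2.* Let $\Gamma_0$ be the standard curve through $z_0$ on which $\zeta$ is constant. Let $\Gamma_{k+1}$ be the child of $\Gamma_k$ containing $z_{k+1}$. If a required curve does not exist, we send the process to a failure state. Since the initial density is Lipschitz, up to an error $O(\varepsilon)$ in total variation $\Gamma_0$ exists and $z_0$ is uniform on it.

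Define a second process as follows. Let $\hat\Gamma_0$ have the law of $\Gamma_0$ and be independent of $(\Psi_k)$. Let $\hat z_k$ be the point of $\hat\Gamma_k$ with phase $\Psi_k$. Let $\hat\Gamma_{k+1}$ be the child of $\hat\Gamma_k$ containing $F(\hat z_k)$.

By Lemma 3.4, each step of this process fails with probability $O(\varepsilon^{1/3})$. Given $\hat\Gamma_0,\dots,\hat\Gamma_{k+1}$, the law of $F(\hat z_k)$ is within $O(\varepsilon^{1/3})$ of uniform on $\hat\Gamma_{k+1}$. Applying the same map to two laws cannot increase their total variation distance. By induction, the laws of

$$
(\Gamma_0,\dots,\Gamma_k,z_k)\qquad\text{and}\qquad(\hat\Gamma_0,\dots,\hat\Gamma_k,\hat z_k)
$$

therefore differ by at most $C(k+1)\varepsilon^{1/3}$. So we can couple the processes such that, with probability at least $1-CN\varepsilon^{1/3}$, there is no failure and $\Gamma_k=\hat\Gamma_k$ for all $k\le N$.

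On this event, $z_k$ and $\hat z_k$ lie on the same standard curve, and for $k<N$ so do $z_{k+1}$ and $F(\hat z_k)$. Thus (9) gives

$$
u_{k+1}=\Phi(u_k,\Psi_k)+O(\varepsilon^{1/2}+|\xi_k|),\qquad|\xi_k|\le\delta\|\Lambda\|^k+C\varepsilon^2 .
$$

Choose $\lambda<1$ larger than both $\|\Lambda\|$ and $(1+2\beta)/\rho$. By (11), $|u_k-U_k|\le C(\varepsilon^{1/2}+\lambda^k)$. Since $D_k=\log(1+1/u_k)+O(\varepsilon+|\xi_k|)$, the first estimate follows. The second follows from Lemma 3.4(2) and the chain rule.

Finally, every standard curve has at least $1/(C\varepsilon)$ children over distinct, nonadjacent cells. Following these for $N$ generations produces $(C\varepsilon)^{-N}$ orbit segments that are pairwise $\varepsilon$-separated. This gives the entropy bound. ∎

### 3.4 Strange attractors and periodic windows

Theorem 2 describes most trajectories for $o(c^{1/6})$ visits. The next result concerns infinite time.

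An *SRB measure* is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. Let $u_*$ be the fixed point of $\Phi(\cdot,0)$, and put $T_*=\log(1+1/u_*)$.

**Theorem 3** (Sustained chaos). *In the setting of Theorem 1, for every large integer $m$ there is an interval $J_m$ of values of $c$, located at $(1+o(1))(2\pi m/T_*)^2$, with the following properties.*

1. *For a subset of $J_m$ of positive Lebesgue measure, the return map $F^n$ of one full lap has an ergodic SRB measure with exactly one positive Lyapunov exponent. It describes the long-time statistics of a set of initial conditions in $\mathcal U$ of positive Lebesgue measure.*
2. *For a nonempty open subset of $J_m$, the set $\mathcal U$ contains a stable periodic orbit.*

The attractors constructed for part 1 are thin: their dwell times vary by $O(1/c)$. Part 2 shows that the sensitivity in Theorem 2 cannot hold for all time, almost every initial condition and every large $c$.

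## 4 Discussion

In regime (2), order and timing are controlled by different variables. The order depends on the relative distances of the silent nodes from threshold. These converge, up to $O(1/c)$, to the Perron direction of $M$, whatever the phases are. This part of the dynamics is analogous to convergence to a Shapley polygon under best-response dynamics [15]. The timing depends on the common scale $1/u$ of those distances, which receives a phase-dependent kick at every switch. The estimates are locally uniform in $(\eta,b)$, so Theorems 1 and 2 cover an open region of $(a,c,\tau_I)$-space.

In this regime the $n$-cycle has no singleton fixed points, and the oscillation in each wing winds around a stable virtual focus. Strong inhibition and singleton instability are thus unnecessary for chaotic switching in a fixed order. The description of SCOs in [13] also includes chaos within each attractor ruin. Our attractors do not have that feature, and we do not address the boundary crisis conjectured there for strong inhibition.

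It remains open whether, for most large $c$, there is an SRB measure whose dwell-time statistics are close to those of (10). Theorem 2 gives these statistics over a long finite time, while Theorem 3 gives SRB measures only on thin attractors. Other natural problems are to treat paths, and to allow $b\le0$, where the E-I oscillation is sustained and a switch can occur near a tangency with a threshold.

## 5 Appendix

### 5.1 The switch and the onset sections

*Proof of Lemma 3.1.* We have $y_2'(0)=\eta>0$, so both nodes are active at first. Put $f=y_1$ and $g=1-f$. While both are active, (6) gives

$$
g''=y_2,\qquad g'''-g''+g'=\eta f,\qquad g(0)=g'(0)=g''(0)=0 .
$$

Let $k(s)=\frac2{\sqrt3}e^{s/2}\sin\frac{\sqrt3s}2$, which solves $k''-k'+k=0$ with $k(0)=0$ and $k'(0)=1$. Let $K(s)=\int_0^sk$. With $*$ denoting convolution on $[0,s]$,

$$
g=\eta\,K*f,\qquad y_2=\eta\,(k-k*g') . \tag{12}
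$$

The function $k$ increases strictly up to $s_*=4\pi/(3\sqrt3)\in(2.41,2.42)$, where $k'=0$. On $[0,s_*]$ we have $k'\le e^{\pi/(3\sqrt3)}<2$, so $K(s)\le s^2$. Integrating the equation for $k$ twice gives $(K*1)(s)=s+1-k'(s)$.

Let $s_1$ be the first positive zero of $f$ or $y_2$, or $s_*$ if there is no earlier zero. On $(0,s_1]$ we have $g'>0$. Since $k$ is increasing, (12) yields

$$
y_2(s)>\eta k(s)(1-g(s))=\eta k(s)f(s)\ge0\qquad(0<s\le s_1).
$$

In particular $y_2(s_1)>0$. Also $0\le f\le1$ on $[0,s_1]$, so $g(s)\le\eta s^3/3$ there. If $s_1=s_*$, then

$$
g(s_*)=\eta(K*1)(s_*)-\eta(K*g)(s_*)\ge\eta(s_*+1)-\frac{\eta^2s_*^6}{180}\ge\eta(3.41-1.12\,\eta)>1
$$

for $\eta\in[\frac13,\frac25]$. This contradicts $f(s_1)\ge0$. Hence $s_1<s_*$, $f(s_1)=0$ and $f'(s_1)<0$.

Since $v'\ge-v$, the variable $v$ stays positive. So $y_1'=-v<0$ after $s_1$. Next, (6) gives $(y_2-v)'=\eta[y_1]_+$. For $s\ge s_1$ we therefore have

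$$
y_2-v=-\beta,\qquad\beta:=1-\eta\int_0^{s_1}f\ \ge1-\eta s_*>0 .
$$

Thus $y_2$ decreases at the constant rate $\beta$ until it vanishes at some time $s_2>s_1$. At that time $v=\beta$ and $y_1<0$.

Finally, $1=g(s_1)\le\eta s_1^3/3$ implies $s_1>1.9$. Since $f$ is concave on $[0,s_1]$, its integral is at least $s_1/2$. Hence $\beta<3/4$, and $1+2\beta<5/2\le1/\eta$. ∎

*Proof of Lemma 3.2.* The definition of $V$ gives

$$
x_I=\frac{c\sum_jx_j-\tau(V+1)}{1-\tau}. \tag{13}
$$

Substituting into $y/c$ gives a linear system for the excitatory rates with matrix $W_0+O(\tau)$, where

$$
(W_0x)_j=x_j+\alpha x_{j-1}-\sum_lx_l .
$$

The eigenvalues of $W_0$ are $2+\eta-n$ and $1+\alpha\omega$, where $\omega\ne1$ ranges over the $n$th roots of unity. None is zero. Hence the change of variables is invertible, and the excitatory rates on $Z_i$ are $W_0^{-1}(y/c)+O(1/c)$.

Set $\hat x_{i-k}=\rho^{-k}$ for $1\le k\le n$. By (7),

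$$
\sum_l\hat x_l=\rho^{-1}(1+\alpha/\rho)=\alpha/\rho+\rho^{-n}.
$$

It follows that $(W_0\hat x)_i=0$ and that

$$
(W_0\hat x)_{i-k}=(1+\alpha/\rho)(\rho^{-k}-\rho^{-1})\qquad(1\le k\le n-1).
$$

In the order $i,i+1,\dots,i-1$, this vector is a positive multiple of $(0,-h,0)$. So when $\xi=0$, the rates are a positive multiple of $\hat x/u$, up to $O(1/c)$. They remain uniformly positive for small $\delta$. Then (13) gives $x_I>0$. ∎

### 5.2 Proof of Proposition 3.3

We follow the trajectory through three stages. All estimates are uniform on $Z$.

**Stage 1: the oscillation.** While only node $i$ is active, $y=y_i$ satisfies

$$
\ddot y+2b\dot y+(\varepsilon^{-2}+b^2)(y-1)=0,\qquad y(0)=0,\quad\dot y(0)=w .
$$

Therefore

$$
y(t)=1-e^{-bt}\big(\cos(t/\varepsilon)-\varepsilon(w-b)\sin(t/\varepsilon)\big). \tag{14}
$$

This function is increasing on $[0,\varepsilon]$. For $t\ge\varepsilon$ it is at least $1-e^{-b\varepsilon}(1+O(\varepsilon^2))>0$. So node $i$ stays active.

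Put $Q(t)=\int_0^te^sy(s)\,ds$. Subtracting equations in (3) gives

$$
\begin{aligned}
y_{i+1}&=y-ce^{-t}(q_1-\eta Q),\\
y_{i+j}&=y-ce^{-t}(q_j+Q)\qquad(2\le j\le n-2),\\
y_{i-1}&=y-e^{-t}(p+cQ).
\end{aligned}\tag{15}
$$

Consider $0\le t\le T+1$. The second line is negative because $y\le3$. For the third line, $|\dot y|\le C/\varepsilon$ implies $y^2\le CQ/\varepsilon$. Hence

$$
p+cQ\ge p_-+\frac{y^2}{C\varepsilon}>e^ty
$$

for small $\varepsilon$. So only node $i+1$ can reach threshold.

It does so when

$$
Q(t)+\frac{e^ty(t)}{\eta c}=e^T-1 . \tag{16}
$$

Integrating (14) gives

$$
Q(t)=e^t-1-\varepsilon e^{(1-b)t}\sin(t/\varepsilon)+\varepsilon^2Q_2(t,t/\varepsilon,w,\varepsilon),
$$

where $Q_2$ is smooth and $2\pi$-periodic in its second argument. Every solution of (16) is thus within $O(\varepsilon)$ of $T$. There the left side has derivative $e^ty+O(\varepsilon)$, which is positive because $E_+<1$. So (16) has a unique solution $t_1$.

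Write $t_1=T+\varepsilon\chi$ and $\psi=T/\varepsilon$, and treat $\psi$ as an independent variable. After division by $\varepsilon e^T$, equation (16) becomes

$$
\chi-e^{-bT}\sin(\psi+\chi)+\varepsilon\,Q_3(\chi,z,\psi,\varepsilon)=0,
$$

with $Q_3$ smooth and periodic in $\psi$. At $\varepsilon=0$ this is Kepler's equation for $\varphi=\psi+\chi$, and its $\chi$-derivative is at least $1-E_+$. By the implicit function theorem, $\chi$ is regular.

Using $V=(c-1)y-\dot y$, we find at time $t_1$ that

$$
(y_i,y_{i+1},V/c)=(Y,0,Y)+\mathcal O(\varepsilon),
$$

with $y_{i+1}=0$ exactly. By (16), $Q(t_1)=q_1/\eta+\mathcal O(\varepsilon^2)$. So (15) gives

$$
-y_{i+1+j}/c=e^{-t_1}(Mq)_j+\mathcal O(\varepsilon^2)\qquad(1\le j\le n-2). \tag{17}
$$

**Stage 2: the switch.** In the time $s=c(t-t_1)$, the variables $(y_i,y_{i+1},V/c)$ obey (6), up to smooth changes of order $\varepsilon^2$ in the coefficients of each linear subsystem. System (6) is positively homogeneous. At $\varepsilon=0$ the solution is therefore $Y$ times that of Lemma 3.1, with $Y\in[1-E_+,2]$.

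The crossings of that solution are transversal. Hence its sequence of chambers persists, and the two crossing times and the final state depend smoothly on the initial data and on $\varepsilon$. The quantities in (17) change by $\mathcal O(\varepsilon^2)$, so the other nodes remain silent. The stage lasts $\mathcal O(\varepsilon^2)$ in the original time, and it ends with

$$
y_i=-\beta_1Y+\mathcal O(\varepsilon),\qquad y_{i+1}=0,\qquad V=V_0:=c\,(\beta Y+\mathcal O(\varepsilon)).
$$

In particular $D=T+\mathcal O(\varepsilon)$.

**Stage 3: the pause.** Reset time to zero. While all nodes are silent, $V=-1+(V_0+1)e^{-t/\tau}$, and

$$
e^ty_{i+1}=e^t-1-B+Be^{-(1/\tau-1)t},\qquad B=\frac{\tau(V_0+1)}{1-\tau}=\beta Y+\mathcal O(\varepsilon).
$$

The right side is strictly convex and tends to infinity. It vanishes at $t=0$ with negative slope, so it has exactly one positive zero $S$. For $t$ bounded away from zero, $e^{-t/\tau}$ extends smoothly to $\varepsilon=0$ and vanishes there to all orders. The implicit function theorem then gives $S=\log(1+\beta Y)+\mathcal O(\varepsilon)$.

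For $j\ne i+1$, the difference $y_j-y_{i+1}$ is negative and decays like $e^{-t}$. So node $i+1$ is the first to reach threshold. At that moment,

$$
q'=e^{-t_1-S}Mq+\mathcal O(\varepsilon^2),\qquad p'=e^{-S}\beta_1Y+\mathcal O(\varepsilon),\qquad w'=1-(V_0+1)e^{-S/\tau}.
$$

Now $Mq=(\eta\rho/u)(h+\Lambda\xi)$ and $ue^T=1+u+\xi_1$. These identities give (9). The error in $\xi'$ is $\mathcal O(\varepsilon^2)$ because the scalar $e^{-t_1-S}$ affects only $u'$.

By the choice of $Z$, the leading terms of (9) lie in a compact subset of $\operatorname{int}Z$ for every phase. Hence $F(Z)\subset\operatorname{int}Z$ for small $\varepsilon$. Finally, $F$ is a composition of passages of linear systems between transversal sections. It is a local diffeomorphism, and it is injective by backward uniqueness of solutions. ∎

### 5.3 Proof of Lemma 3.4

In the coordinates $(T,\zeta)$, write

$$
F(z)=\mathcal F(z,T/\varepsilon,\varepsilon),\qquad\mathcal F=(\mathcal T,\mathcal Z),
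$$

with $\mathcal F$ smooth. Parametrize $\Gamma$ by its phase $\psi\in[0,2\pi)$. The first two $\psi$-derivatives of $z$ are $O(\varepsilon^{1/2})$. Hence the first two $\psi$-derivatives of the image $(T',\zeta')$ are bounded, and

$$
\frac{dT'}{d\psi}=\partial_\psi\mathcal T(z,\psi,0)+O(\varepsilon^{1/2}).
$$

The map $\psi\mapsto\varphi$ is uniformly bi-Lipschitz and fixes $\pi\mathbb Z$. So (5) and (9) give

$$
|\partial_\psi\mathcal T(z,\psi,0)|\ge\operatorname{dist}(\psi,\pi\mathbb Z)/C .
$$

Discard the phases within $\varepsilon^{1/3}$ of $\pi\mathbb Z$. On each of the two remaining intervals, $|dT'/d\psi|\ge\varepsilon^{1/3}/C$. The image of each interval is a graph over $T'$, with slope $O(\varepsilon^{-1/3})$ and second derivative $O(\varepsilon^{-1})$. Its restrictions to complete cells are therefore standard curves.

Within either interval, the preimage of a cell has phase length $O(\varepsilon^{2/3})$. Discarding at most four incomplete cells proves (1). The derivative of $\log|dT'/d\psi|$ is $O(\varepsilon^{-1/3})$, and $|dT'/dT|\ge\varepsilon^{-2/3}/C\ge c^{1/4}$. This proves (2). The image of $[\pi/4,3\pi/4]$ has $T'$-length at least $1/C$, which proves (3). ∎

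### 5.4 Proof of Theorem 3

Let $f_\mu(X)=\mu-X^2$, with positive fixed point $X_+(\mu)$. Let $\mu_*\approx1.544$ be the parameter at which $f_\mu^2(0)=-X_+(\mu)$. The critical orbit then lands on a repelling fixed point, so $f_{\mu_*}$ is a Misiurewicz map. The family is transversal there, because

$$
\frac d{d\mu}\big(f^2_\mu(0)+X_+(\mu)\big)=1-2\mu+(1+4\mu)^{-1/2}<0\qquad\text{at }\mu=\mu_* .
$$

We use the following special case of the main theorem of Wang and Young [16]. We include the determinant hypothesis that appears in the formulation in [17, Section 4].

**Rank one theorem.** *Let $\Omega=[-1.7,1.7]\times\mathbb B$, where $\mathbb B$ is a closed unit ball. Let $g_\mu:\Omega\to(-1.7,1.7)$ be a $C^3$ family, for $\mu$ near $\mu_*$, with $g_\mu(\cdot,0)=f_\mu$. Suppose that the derivative of $g_{\mu_*}$ at $(0,0)$ in some direction of $\mathbb B$ is nonzero. Let $\mathcal R_{\mu,m}:\Omega\to\Omega$ be embeddings that converge to $(g_\mu,0)$ as $m\to\infty$, in $C^3$ jointly in the point and in $\mu$. Suppose that the ratios $|\det D\mathcal R_{\mu,m}(z)|/|\det D\mathcal R_{\mu,m}(\tilde z)|$ are uniformly bounded. Then for each large $m$, the map $\mathcal R_{\mu,m}$ has an SRB measure for a set of $\mu$ of positive measure.*

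**Step 1: rescaling at a critical phase.** By (9), $\mathcal F(z,\psi,0)$ does not depend on $(p,w)$. It depends on $\psi$ only through $Y$, which has a nondegenerate minimum at $\psi=0$.

The map $\mathcal F(\cdot,0,0)$ has a fixed point $z_*\in\operatorname{int}Z$ with $T=T_*$ and $\xi=0$. Its derivative there is block triangular. The eigenvalues are $0$, those of $\Lambda$, and $\kappa=\partial_T\mathcal T$, where $|\kappa|<1$ by (11). At $(z_*,0,0)$ we also have $\partial_\psi\mathcal F=0$ and $\gamma:=\frac12\partial_\psi^2\mathcal T\ne0$. The implicit function theorem gives a smooth curve $(z_\varepsilon,\psi_\varepsilon)$, starting at $(z_*,0)$, with

$$
\mathcal F(z_\varepsilon,\psi_\varepsilon,\varepsilon)=z_\varepsilon,\qquad\partial_\psi\mathcal T(z_\varepsilon,\psi_\varepsilon,\varepsilon)=0 .
$$

For a large integer $m$, and $A$ in a fixed large interval, determine $\varepsilon$ by

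$$
T_\varepsilon/\varepsilon-\psi_\varepsilon=2\pi m+\varepsilon A .
$$

With $\nu=1/(2\pi m)$, this reads $\varepsilon=\nu(T_\varepsilon-\varepsilon\psi_\varepsilon-\varepsilon^2A)$. So $\varepsilon/\nu$ is a smooth function of $(\nu,A)$, equal to $T_*$ at $\nu=0$, and $\partial_A\varepsilon\ne0$ for small $\nu>0$. Thus $A$ smoothly parametrizes an interval $J_m$ of values of $c$ at the stated location.

Introduce coordinates $(X,\Xi,P)$ by

$$
T=T_\varepsilon+\varepsilon^2(X-A),\qquad\xi=\xi_\varepsilon+\varepsilon^{5/2}\Xi,\qquad(p,w)=(p_\varepsilon,w_\varepsilon)+\varepsilon^{3/2}P .
$$

The phase is then $\psi_\varepsilon+\varepsilon X$ modulo $2\pi$. We expand $\mathcal F$ about $(z_\varepsilon,\psi_\varepsilon,\varepsilon)$, using three facts:

- its $(p,w)$-derivatives are $O(\varepsilon)$;
- at the base point, its $\psi$-derivative is $O(\varepsilon)$, and that of $\mathcal T$ is zero;
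- $\xi'-\Lambda\xi$ is $\varepsilon^2$ times a smooth function of $(z,\psi,\varepsilon)$.

The result is

$$
X'=A+\kappa(X-A)+\gamma X^2+O(\varepsilon^{1/2}),\qquad\Xi'=\Lambda\Xi+O(\varepsilon^{1/2}),\qquad P'=O(\varepsilon^{1/2}).
$$

Each remainder is $\varepsilon^{1/2}$ times a smooth function of $(X,\Xi,P,A,\varepsilon^{1/2})$. Replace $X$ by $-(\gamma X+\kappa/2)$, and set $\mu=\kappa^2/4-\kappa/2-\gamma(1-\kappa)A$. As $m\to\infty$, the rescaled map $F$ converges in $C^3$, on compact sets of points and parameters, to

$$
F^0_\mu(X,\Xi,P)=(f_\mu(X),\Lambda\Xi,0).
$$

For $\mu$ near $0$, this map has a hyperbolic attracting fixed point. It persists for large $m$, which proves part 2.

**Step 2: making the transverse contraction strong.** The rank one theorem does not apply directly to $F_\mu^0$, since $\Lambda$ need not be small. We pass to a high iterate by a standard rescaling near $\mu=2$; compare [18, Chapter 3].

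Let $L(\mu)$ be the multiplier of the negative fixed point of $f_\mu$. Let $\Pi_\mu$ be the Poincaré linearizing function of that point, so that

$$
f_\mu(\Pi_\mu(s))=\Pi_\mu(L(\mu)s),\qquad\Pi_\mu'(0)=1 .
$$

It is entire in $s$ and analytic in $\mu$ near $2$. We have $L(2)=4$ and $\Pi_2(s)=-2\cos\sqrt s$. Hence $\Pi_\mu$ has a simple zero $s_0(\mu)$ near $\pi^2/4$.

Near $(\mu,X)=(2,0)$, write $f_\mu^2(X)=\Pi_\mu(\ell(\mu,X^2))$, where $\ell$ is analytic and $\ell(2,0)=0$. The two partial derivatives of $\ell$ at $(2,0)$ are $-8/3$ and $4$. Choose $\mu_N\to2$ with $L_N^N\ell(\mu_N,0)=s_0(\mu_N)$, where $L_N=L(\mu_N)$. Put

$$
X=L_N^{-N}\tilde X,\qquad\mu=\mu_N+L_N^{-2N}\tilde\mu .
$$

Since $L(\mu)^N=L_N^N(1+O(NL_N^{-2N}))$, we obtain

$$
L_N^Nf_\mu^{N+2}(X)=L_N^N\,\Pi_\mu\big(L(\mu)^N\ell(\mu,X^2)\big)\longrightarrow\Pi_2'(\pi^2/4)\,\big(4\tilde X^2-\tfrac83\tilde\mu\big).
$$

The convergence is locally uniform on $\mathbb C^2$, and hence holds in $C^3$. A linear change of $\tilde X$ and $\tilde\mu$ turns the limit into $f_{\tilde\mu}(\tilde X)$.

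Also $\Lambda^{N+2}\to0$. Let $N=N(m)$ tend to infinity slowly enough. By Step 1, the rescaled iterates $F^{N+2}$ are then embeddings $\mathcal P_{\tilde\mu,m}$ that converge in $C^3$ to $(f_{\tilde\mu},0,0)$ on the box $|\tilde X|\le1.7$, $|\Xi|\le1$, $|P|\le1$.

**Step 3: the determinant.** In a chamber with $k$ active nodes, the divergence of (3) on the cycle is $-n+kc-1/\tau$. For $k=1$ it is independent of $c$. The chamber with $k=2$ is occupied for time $\mathcal O(\varepsilon^2)$. Liouville's formula therefore gives

$$
\log|\det DF|=-S/\tau+\mathcal O(1).
$$

Here the regular term includes the ratio $w/w'$ of crossing speeds and the Jacobians of the section coordinates.

Apply the expansion of Step 1 to $S=\log(1+\beta Y)+\mathcal O(\varepsilon)$. It shows that $S$ differs from its value at the base point by $\varepsilon^2$ times a smooth function of the rescaled variables. Since $\varepsilon^2/\tau$ is bounded, $\log|\det DF|$ is Lipschitz in $(X,\Xi,P)$ on compact sets, uniformly in $m$.

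For $1\le j\le N+1$, the $j$th image of the box under $F_\mu^0$ has diameter $O(\|\Lambda\|^j+L_N^{j-2N})$ in these variables. If $N(m)$ grows slowly enough, the images under $F$ differ from these by at most $1/N$. The sum of the diameters is thus bounded. By the chain rule, so is the determinant ratio of $\mathcal P_{\tilde\mu,m}$.

**Step 4: conclusion.** To meet the hypothesis on the transverse derivative, add an auxiliary variable $s$ and define

$$
\mathcal R_{\tilde\mu,m}(\tilde X,\Xi,P,s)=\big(\mathcal P_{\tilde\mu,m}(\tilde X,\Xi,P)+(s/10,0,0),\ s/m\big)
$$

for $(\Xi,P,s)\in\mathbb B$. For large $m$ and $\tilde\mu$ near $\mu_*$, these maps embed $\Omega$ into itself. They have the same determinant ratios as $\mathcal P_{\tilde\mu,m}$, and they converge to $(f_{\tilde\mu}(\tilde X)+s/10,0)$. The rank one theorem gives SRB measures for a set of $\tilde\mu$ of positive measure, and hence for a set of $c\in J_m$ of positive measure.

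Every point with an infinite backward orbit in $\Omega$ has $s=0$. So these measures and their unstable manifolds lie in $\{s=0\}$, and they are SRB measures for $\mathcal P_{\tilde\mu,m}$. This map contracts all two-dimensional areas, because it is $C^1$-close to a map of rank at most one. Hence every Lyapunov exponent other than the largest is negative.

Average such a measure over $N+2$ iterates of $F$, and take an ergodic component for $F^n$. This is an SRB measure with exactly one positive exponent and no zero exponent. Its basin in $Z$ has positive Lebesgue measure [19]. Flowing the basin forward, and taking its product with the decaying outside rates as in Theorem 1, gives a subset of $\mathcal U$ of positive Lebesgue measure. This proves part 1. ∎
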